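\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\bE{{\mathbf E}}
\def\mF{{\mathcal F}}
\def\mX{{\mathcal X}}
\def\mA{{\mathcal A}}
\def\mP{{\mathcal P}}
\def\mW{{\mathcal W}}
\def\eps{{\varepsilon}}
\DeclareMathOperator{\conv}{conv}

\title{The Size of Neural Networks for Expressing Distributions\\ under General Integral Probability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a ReLU network must be to approximate every distribution on a given set in a given integral probability metric. The answer is governed by one number, the margin dimension $V(\eps)$ of the convex hull of the test functions. We first prove a Carath\'eodory theorem in an arbitrary normed space: if every set of $V+1$ points of $X$ splits into two parts whose convex hulls are within distance $\eps$, then every point of $\conv X$ is within $(1+\eta)\eps$ of a convex combination of $O(V\log(2/\eta))$ points of $X$. The constant is universal, and a converse holds. For any H\"older class of test functions on $\R^d$, it follows that the semi-discrete optimal transport network of Lu and Lu needs width only $O(V)$. We then show that the best networks of depth $L$ have about $V/L+\sqrt V$ parameters, up to logarithms and a factor of at most $d$. For the maximum mean discrepancy the size drops from $O(d/\eps^2)$ to $\tilde O(d+\sqrt d/\eps)$, and order $\sqrt d/\eps$ is necessary for the Gaussian kernel in high dimension.
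\end{abstract}

\section{Introduction}

A generative model represents a distribution as the image of a simple source under a neural network. In adversarial training its error is measured by an integral probability metric (IPM): the largest difference in expectation that a function from a fixed class can detect. The size that the network needs depends strongly on that class.

Lu and Lu \cite{LL} exhibited this dependence in three cases. They replace the target by an empirical measure on $n$ points, and transport the source to it by the gradient of a maximum of $n$ affine functions. For error $\eps$ they need $n\le(C/\eps)^d$ in the $1$-Wasserstein distance ($d\geq3$), $n=O(\eps^{-2})$ in the maximum mean discrepancy (MMD), and $n=O(d\eps^{-2})$ in the kernelized Stein discrepancy (KSD). Each bound has its own proof, and none comes with a lower bound.

This leaves two questions. Which property of the test functions determines the size of the network? And since the construction stores a list of points, while a deep network can produce exponentially many, can storing points be far from optimal for some IPM?

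\smallskip
\noindent\textbf{Our contributions.} We answer both questions for all H\"older continuous classes of test functions.
\begin{itemize}
\item We characterize the number of points of its support that are needed to approximate a worst-case distribution. Up to universal constants in the number and in the accuracy, it is a margin dimension $V(\eps)$ of the test functions. This comes from a Carath\'eodory theorem that holds in every normed space, at each scale separately, with no dependence on the dimension or the diameter.
\item We prove upper and lower bounds of order $V/L+\sqrt V$ on the size of a network of depth $L$. They agree up to logarithms and a factor of at most $d$. Hence an IPM avoids the curse of dimensionality exactly when $V$ is polynomial, and depth gains at most a square root over storing points.
\item We obtain the optimal power of $\eps$ for MMD with Mat\'ern kernels and with the high-dimensional Gaussian kernel. For KSD we reduce the size from $O(d^2/\eps^2)$ to $\tilde O(d/\eps)$.
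\end{itemize}

\noindent\textbf{Related work.} Expressivity of generators was studied in \cite{Lee,BT,PEB} for Wasserstein distances, and in \cite{YLW} also for MMD; see \cite{Jiao} for a recent account. Arora et al.\ \cite{Arora} showed that measures of small support fool discriminators with few parameters. The preprint \cite{Rec} proves matching Wasserstein bounds for recurrent ReLU generators. Its lower bound counts comparisons on the outputs of the generator, as ours does. The square-root saving from depth is due to bit extraction \cite{BHLM,Yar,VYS}.

There are two standard ways to find a discrete approximation. Random sampling \cite{Pisier,ABCH} can lose a power of $1/\eps$. Repeated halving by low-discrepancy colourings \cite{KL,DNTT,RR} pays an error at every halving. These errors are summable when the discrepancy decays polynomially, but a hypothesis at one scale does not control their sum. Single-scale bounds are known in terms of Kolmogorov widths \cite{Novak} and, in Hilbert spaces with signed weights, in terms of entropy numbers \cite{LS}. We do not know of an earlier two-sided characterization. Our proof borrows the use of the Sauer--Shelah lemma from Elton \cite{Elton}, the duality behind reduced convex hulls \cite{BB}, and a linear programming argument of Eldan and Singh \cite{ES}. A related passage from duality to partial colourings appears in \cite{HRS}. The step that stops errors from accumulating is Lemma \ref{lem:peel}.

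\smallskip
\noindent\textbf{Notations.} A \emph{network} is a directed acyclic graph with $d$ inputs. Each hidden node applies $t\mapsto t_+=\max(t,0)$ to an affine function of its parents, and each output is an affine function of its parents. Skip connections and arbitrary real weights are allowed. The \emph{size} is the number of weights and biases. The \emph{depth} is the largest number of hidden nodes on a path. A \emph{generator} is either a network with $d$ outputs or the gradient $\nabla u$ of a network $u$ with one output; in the second case its size and depth are those of $u$.

We write $\mP(\mX)$ for the probability measures on $\mX$, $\gamma_d$ for the standard Gaussian and $\mW_1$ for the $1$-Wasserstein distance. Unless stated otherwise, positive constants $c,C$ depend only on the exponent $\alpha$ below. The notation $\tilde O$ hides powers of $\log(d/\eps)$.

\smallskip
Section \ref{sec:main} states the main result. Sections \ref{sec:atoms}--\ref{sec:lower} state its three ingredients, and the appendices contain the proofs.

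\section{Problem Setting and Main Result}\label{sec:main}

Fix a nonempty compact set $\mX\subset[0,1]^d$ and a class $\mF$ of functions on $\R^d$. The associated IPM is
\[
d_\mF(\mu,\nu)=\sup_{f\in\mF}\Big|\int f\,d\mu-\int f\,d\nu\Big|.
\]
Given a source $p_z$ on $\R^d$, we look for the least size at which every $\pi\in\mP(\mX)$ has a generator $g$ with $d_\mF(g_\#p_z,\pi)\le\eps$.

\begin{assumption}\label{ass}
For some $\alpha\in(0,1]$, every $f\in\mF$ satisfies $|f(x)-f(y)|\le|x-y|^\alpha$ for all $x,y$.
\end{assumption}

Any other H\"older constant can be absorbed in $\eps$, and then affects only logarithmic factors. By Jensen's inequality, $d_\mF\le\mW_1^\alpha$.

\begin{definition}\label{def:V}
A finite set $T\subset\mX$ is \emph{$\eps$-shattered} if $d_\mF(\mu,\nu)>\eps$ for all $\mu,\nu\in\mP(T)$ with disjoint supports. The \emph{margin dimension} $V(\eps)\geq 1$ is the largest cardinality of an $\eps$-shattered set.
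\end{definition}

By the minimax theorem, $T$ is $\eps$-shattered exactly when every partition of $T$ into nonempty sets $T_+,T_-$ admits $f\in\conv(\mF\cup-\mF)$ with
\begin{equation}\label{eq:margin}
\min_{T_+}f-\max_{T_-}f>\eps .
\end{equation}
Thus $V$ is a version of the fat-shattering dimension \cite{ABCH}, applied to the convex hull of the test functions. It is finite under Assumption \ref{ass}.

\subsection{Main result}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption \ref{ass} hold and let $0<\eps\le1/2$. Put
\[
V_+=V(\eps/2),\qquad V_-=V(16\eps),\qquad b=\log_2(dV_+/\eps).
\]

1. Let $p_z$ be absolutely continuous with finite second moment. For every $\pi\in\mP(\mX)$ there is a convex potential $u(x)=\max_{j\le n}(\langle y_j,x\rangle+m_j)$ with
\[
n\le CV_+,\qquad y_j\in\operatorname{supp}\pi,\qquad d_\mF((\nabla u)_\#p_z,\pi)\le\eps .
\]
Here $C$ is universal, and $u$ is a network of size $O(nd)$ and depth $\lceil\log_2n\rceil$. For some $\pi$, every such potential has $n>V(2\eps)/2$.

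2. Let $p_z=\gamma_d$ and $L\ge Cb^3$. For every $\pi\in\mP(\mX)$ there is a network $u$ of depth at most $L$ and size at most
\[
C\Big(\frac{d\,b\,V_+}{L}+\sqrt{d\,b\,V_+}+d\,b^3\Big)
\]
such that $\nabla u\in[-2,2]^d$ almost everywhere and $d_\mF((\nabla u)_\#p_z,\pi)\le\eps$.

3. Let $p_z$ be absolutely continuous and $L\ge1$. There is $\pi\in\mP(\mX)$ such that every generator $g$ of depth at most $L$, with $g\in[-2,2]^d$ almost surely and $d_\mF(g_\#p_z,\pi)\le\eps$, has size at least
\[
c\Big(\frac{V_-}{bL}+\sqrt{V_-}\Big)-b .
\]
\end{theorem}

For a sequence of IPMs indexed by $d$, with $\alpha$ fixed, such generators of size polynomial in $d$ and $1/\eps$ therefore exist for all targets if and only if $V(\eps)$ is polynomial in $d$ and $1/\eps$. In that case the convex architecture of \cite{LL} already has polynomial size. At polylogarithmic depth it is optimal up to logarithms and the factor $d$, once its atoms and weights are well chosen.

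Part 3 needs some bound on the range of $g$, because $V$ contains no information about $\mF$ far from $\mX$. The range $[-R,R]^d$ only adds $\log R$ to $b$.

\begin{corollary}\label{cor:rates}
Let $p_z=\gamma_d$, let $\eps\le1/8$, and put $b_0=\log(d/\eps)$. In parts 1 and 2, let $S(\eps)$ be the least size, at unrestricted depth, for which gradient generators with values in $[-2,2]^d$ approximate every distribution on $[0,1]^d$ within $\eps$.

1. For MMD with a kernel such that $k(x,x)\le1$ and the unit ball satisfies Assumption \ref{ass},
\[
S(\eps)\le C\big(\sqrt{d\,b_0}/\eps+d\,b_0^3\big).
\]
For $k(x,y)=e^{-|x-y|^2/2}$ and $d\ge C\log(1/\eps)$, also $S(\eps)\ge c\sqrt d/\eps$.

2. For MMD with a Mat\'ern kernel whose Hilbert space is $H^s(\R^d)$, $s>d/2$,
\[
c_{d,s}\,\eps^{-d/(2s)}\le S(\eps)\le C_{d,s}\,\eps^{-d/(2s)}\sqrt{\log(1/\eps)} .
\]

3. Consider KSD with a Gaussian or inverse multiquadric kernel. Let $\pi$ on $\R^d$ have a Lipschitz score and be sub-Gaussian, as in Assumptions 1 and 2 of \cite{LL}. Then a gradient generator of size $C(d\sqrt{b_0}/\eps+d\,b_0^3)$ attains error $\eps$, where $C$ depends on the kernel and on the constants in those assumptions.
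\end{corollary}

The Gaussian kernel has $V(\eps)=O(\eps^{-2})$, so the factor $\sqrt d$ cannot be removed from the upper bound of Theorem \ref{thm:main}. Classes that depend on one coordinate show that it cannot be inserted in the lower bound.

\smallskip
\textbf{Proof strategy.} Theorem \ref{thm:cara} replaces the target by a measure with $O(V_+)$ atoms. Semi-discrete optimal transport then gives part 1, and Theorem \ref{thm:net} gives part 2. For part 3, a shattered set carries exponentially many separated distributions, while Proposition \ref{prop:count} limits how many of them small networks can produce. The pieces are assembled in Appendix \ref{app:main}.

\section{Discrete Approximation in an Arbitrary IPM}\label{sec:atoms}

Let $X$ be a nonempty subset of a real vector space with a seminorm $\|\cdot\|$. Call distinct points $x_1,\dots,x_n\in X$ \emph{$\eps$-shattered} if
\begin{equation}\label{eq:shatter}
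\Big\|\sum_ia_ix_i\Big\|>\frac\eps2\sum_i|a_i|\qquad\text{whenever }a\ne0\text{ and }\sum_ia_i=0 .
\end{equation}
Equivalently, any two disjoint nonempty subsets of these points have convex hulls at distance more than $\eps$. Let $V_X(\eps)$ be the largest such $n$. Definition \ref{def:V} is the case $X=\{\delta_x:x\in\mX\}$, with $\|\mu\|=\sup_{f\in\mF}|\int(f-f(0))\,d\mu|$.

\begin{theorem}[Carath\'eodory theorem at scale $\eps$]\label{thm:cara}
There is a universal constant $C$ with the following property. If $V_X(\eps)<\infty$ and $0<\eta\le1$, then every point of $\conv X$ is within $(1+\eta)\eps$ of a convex combination of at most
\[
C\,V_X(\eps)\log(2/\eta)
\]
points of $X$. Conversely, let $T\subset X$ be $\eps$-shattered and $0<\eta<1$. The barycentre of $T$ is at distance more than $(1-\eta)\eps$ from every convex combination of at most $\eta|T|$ points of $T$.
\end{theorem}

The theorem says that an approximate Radon property implies an approximate Carath\'eodory property, with almost the same error. The classical proof removes one point at a time, and would pay an error at every step. We instead split off a fixed fraction of the mass and approximate it by $O(V_X)$ points in one step. The remaining mass decreases geometrically, and so do the errors. A separate pruning step keeps the total number of points bounded.

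\begin{corollary}\label{cor:atoms}
Under Assumption \ref{ass}, every $\pi\in\mP(\mX)$ is within $d_\mF$-distance $3\eps/2$ of a probability measure on at most $CV(\eps)$ points of $\operatorname{supp}\pi$, with $C$ universal.

If $\mF$ is convex and symmetric and is covered by $2^h$ balls of radius $\eps$ in $C(\mX)$, $h\geq1$, then $V(2\eps)\le2h+1$. Hence every $\pi$ has a quadrature rule with positive weights, $O(h)$ nodes and error at most $3\eps$ on $\mF$.
\end{corollary}

Both statements are proved in Appendix \ref{app:cara}.

\section{Expressing Discrete Measures by Gradients of Deep Networks}\label{sec:net}

A maximum of $n$ affine functions uses order $nd$ parameters. The next theorem, proved in Appendix \ref{app:net}, trades parameters for depth.

\begin{theorem}\label{thm:net}
Let $\nu$ be a probability measure with at most $n$ atoms, all in $[0,1]^d$. Let $0<\theta\le1/2$, let $\beta=\lceil\log_2(4nd/\theta)\rceil$, and let $\ell\ge1$ be an integer. There is a network $u$ of size $O(nd\beta/\ell+\ell+d\beta^3)$ and depth $O(\ell+\beta^3)$ such that $\nabla u\in[-1,2]^d$ almost everywhere and $\mW_1((\nabla u)_\#\gamma_d,\nu)\le\theta$.
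\end{theorem}

Bit extraction produces prescribed values, whereas we need prescribed gradients. We write $\nu$ as the final law of a martingale, and realize each step $\pm D$ by a rapid zigzag in the direction $D$. This is the lamination construction from the calculus of variations \cite{Muller}. The resulting potential is not convex.

\section{Counting the Distributions Expressed by Small Networks}\label{sec:lower}

\begin{proposition}\label{prop:count}
Let Assumption \ref{ass} hold, let $p_z$ be absolutely continuous, and let $\eps\le1/2$, $R\ge2$ and $S,L\geq1$. Let $\pi_1,\dots,\pi_M\in\mP([0,1]^d)$ satisfy $d_\mF(\pi_i,\pi_j)>4\eps$ for $i\ne j$. Suppose each $\pi_i$ is within $\eps$ of $(g_i)_\#p_z$, where $g_i$ is a generator of size at most $S$ and depth at most $L$ with $g_i\in[-R,R]^d$ almost surely. Then
\[
\log M\le CS\min\big\{L\log(SdR/\eps),\ S+\log(dR/\eps)\big\}.
\]
\end{proposition}

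The proof, in Appendix \ref{app:count}, reduces this to the sign-pattern counts of \cite{GJ,BHLM}.

\section{Conclusion}

The margin dimension of the test functions determines how many atoms are needed to approximate distributions in an IPM. Up to logarithms and a factor of at most $d$, it also determines the size of a generator. Our results concern existence and do not provide a training method. The square-root saving uses weights of high precision. We have no matching lower bound for KSD, whose test functions depend on the target.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Theorem \ref{thm:cara}}\label{app:cara}

Put $k=V_X(\eps)$ and $m=20k$. A point of $\conv X$ involves only finitely many points of $X$. We may therefore assume that $X$ is finite and has no $\eps$-shattered subset with more than $k$ points. Let $K_n$ be the set of convex combinations of at most $n$ points of $X$, and let
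\[
q(n)=\sup_{v\in\conv X}\ \min_{y\in K_n}\|v-y\|<\infty .
\]

\subsection{Approximate dependencies with prescribed signs}

Let $\mA$ be the convex set of functions $f=\phi+c$, where $c\in\R$ and $\phi$ is linear with $|\phi|\le\|\cdot\|$. Consider points $x_1,\dots,x_m\in X$, not necessarily distinct. A labelling $\sigma\in\{\pm1\}^m$ is \emph{hard} for these points if, for every $f\in\mA$, at least $2k$ indices satisfy $\sigma_if(x_i)\le\eps/2$.

\begin{lemma}\label{lem:hard}
For any $x_1,\dots,x_m\in X$, at least three quarters of all labellings are hard.
\end{lemma}

\begin{proof}
For $J\subset\{1,\dots,m\}$, let $\Sigma_J$ consist of the $\sigma\in\{\pm1\}^J$ for which some $f\in\mA$ has $\sigma_if(x_i)>\eps/2$ for all $i\in J$. Suppose that $\Sigma_J$ realizes every sign pattern on $T\subset J$. Given a nonzero $a\in\R^T$ with zero sum, choose $f$ that realizes the signs of $a$. Then
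\[
\Big\|\sum_ia_ix_i\Big\|\ge\sum_ia_if(x_i)>\frac\eps2\sum_i|a_i| .
\]
So the points indexed by $T$ are distinct and $\eps$-shattered, and $|T|\le k$. The Sauer--Shelah lemma gives $|\Sigma_J|\le(em/k)^k$.

A labelling that is not hard restricts to an element of $\Sigma_J$ for some $J$ with $|J|=m-2k$. The number of such labellings is at most
\[
\binom m{2k}2^{2k}(em/k)^k\le(20e)^{3k}<2^{18k}\le2^m/4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dep}
Let $\sigma$ be hard for $x_1,\dots,x_m$. Let $w_1,\dots,w_m\ge0$, and let $I$ be a set of at most $k$ indices. There is $s\in\R^m$ that vanishes on $I$ and satisfies
\[
0\le\sigma_is_i\le1,\qquad\sum_i\sigma_is_i=k,\qquad\sum_iw_is_i=0,\qquad\Big\|\sum_iw_is_ix_i\Big\|\le\frac\eps2\sum_iw_i|s_i| .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the compact convex set of $t\in[0,1]^m$ that vanish on $I$ and have sum $k$. The function
\[
\Phi(t,f)=\sum_it_iw_i\big(\sigma_if(x_i)-\eps/2\big)
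\]
is affine in each variable on $Q\times\mA$. For each $f$, there are $k$ indices outside $I$ with $\sigma_if(x_i)\le\eps/2$. Their indicator vector shows that $\min_t\Phi(t,f)\le0$. By the minimax theorem, a single $t\in Q$ has $\Phi(t,f)\le0$ for all $f\in\mA$.

Put $s_i=\sigma_it_i$. Since $\mA$ contains all constants, $\sum_iw_is_i=0$. The norm bound follows by taking the supremum over $\phi$ and using the Hahn--Banach theorem.
\end{proof}

\subsection{Peeling and pruning}

\begin{lemma}[Peeling]\label{lem:peel}
For every $n\ge1$, we have $q(n+20k)\le\frac1{54}\eps+\frac{53}{54}q(n)$.
\end{lemma}

\begin{proof}
Let $v$ be the barycentre of a probability measure $\pi$ on $X$. Draw $x_1,\dots,x_m$ independently from $\pi$, together with an independent uniform labelling. By Lemma \ref{lem:hard}, the labelling is hard with probability at least $3/4$. We can thus fix $\sigma$, and all points $x_i$ with $\sigma_i=-1$, so that the event $A$ that $\sigma$ is hard has probability at least $3/4$ over the remaining points. Those points are still independent with law $\pi$.

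For each outcome in $A$, take $s$ from Lemma \ref{lem:dep} with $w_i=1$ and $I=\emptyset$. Its positive and negative parts each have mass $k/2$, and $\|\sum_is_ix_i\|\le\eps k/2$. Define
\[
\pi'=\frac2k\,\bE\Big[\sum_{\sigma_i=1}s_i\delta_{x_i}\Bigm|A\Big],\qquad
y=\frac2k\sum_{\sigma_i=-1}\bE\big[|s_i|\bigm|A\big]\,x_i .
\]
Then $\pi'$ is a probability measure. We have $y\in K_m$ because the negatively labelled points are fixed. By convexity of the seminorm, the barycentre $v'$ of $\pi'$ satisfies $\|v'-y\|\le\eps$.

Since $s_i\le1$ and $A$ has probability at least $3/4$,
\[
\pi'\le\frac2k\cdot\frac43\cdot m\,\pi\le54\,\pi .
\]
Hence $(54\pi-\pi')/53$ is a probability measure. Its barycentre $v''$ satisfies $v=\frac1{54}v'+\frac{53}{54}v''$. Replace $v'$ by $y$, and $v''$ by a nearest point of $K_n$.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
We have $q(780k)\le q(800k)+\frac{21}2\eps$.
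\end{lemma}

\begin{proof}
Write a point of $K_{800k}$ as a sum of exactly $800k$ terms, allowing zero weights, and split the terms into $40$ blocks of size $m$. Consider one block $\sum_{i\le m}w_ix_i$, of total weight $W$. Choose a hard labelling $\sigma$ for its points. The set
\[
P=\Big\{s\in\R^m:\ \sum_iw_is_i=0,\ \ \Big\|\sum_iw_is_ix_i\Big\|\le\tfrac{21}2\eps W\Big\}
\]
is closed, convex and symmetric. Let $s^*$ maximize $\langle\sigma,s\rangle$ over $P\cap[-1,1]^m$, and let $I=\{i:|s_i^*|=1\}$.

We claim that $|I|>k$. Otherwise Lemma \ref{lem:dep} gives $s$, vanishing on $I$, with $21s\in P$ and
\[
\langle\sigma,21s\rangle=21k>m\ge\langle\sigma,s^*\rangle .
\]
For small $t>0$, the point $(1-t)s^*+21ts$ lies in $P\cap[-1,1]^m$ and has a larger objective value. This is a contradiction.

After replacing $s^*$ by $-s^*$ if necessary, at least $k/2$ of its coordinates equal $-1$. The new weights $w_i(1+s_i^*)$ are nonnegative, have sum $W$, and vanish on those coordinates. They change the sum of the block by at most $\frac{21}2\eps W$. Doing this in all $40$ blocks removes at least $20k$ terms, at a total cost of at most $\frac{21}2\eps$.
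\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:cara}]
Put $r(n)=q(n)-\eps$. Lemma \ref{lem:peel} says that $r(n+20k)\le\frac{53}{54}r(n)$. With Lemma \ref{lem:prune} this gives
\[
r(800k)\le\tfrac{53}{54}\,r(780k)\le\tfrac{53}{54}\big(r(800k)+\tfrac{21}2\eps\big).
\]
Since $r$ is finite, $r(800k)\le560\eps$. Peeling $j$ more times gives $r(800k+20jk)\le560\,e^{-j/54}\eps$. Take $j=\lceil54\log(560/\eta)\rceil$.

For the converse, a probability vector on at most $\eta|T|$ points of $T$ differs from the uniform vector by at least $2(1-\eta)$ in $\ell_1$. Apply \eqref{eq:shatter}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:atoms}]
Approximate $\pi$ in $\mW_1$ by finitely supported measures on $\operatorname{supp}\pi$, and apply Theorem \ref{thm:cara} to each with $\eta=1/2$. The measures on at most $n$ points of $\operatorname{supp}\pi$ form a $\mW_1$-compact set, and $d_\mF\le\mW_1^\alpha$. The first claim follows by passing to a subsequence.

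For the second, arrange a $2\eps$-shattered set of $n$ points into $\lfloor n/2\rfloor$ pairs, discarding a point if necessary. For each labelling that gives opposite signs to the two points of every pair, take $f\in\mF$ from \eqref{eq:margin}. If $f,f'$ come from different labellings, some pair $x,x'$ has
\[
(f-f')(x)-(f-f')(x')>4\eps .
\]
So $\|f-f'\|_\infty>2\eps$, and $f,f'$ lie in different balls. Thus $\lfloor n/2\rfloor\le h$.
\end{proof}

\section{Proof of Theorem \ref{thm:net}}\label{app:net}

We use three exact identities, each costing constant size and depth. A real number is stored as $t=t_+-(-t)_+$. Integers are compared by $\mathbf 1[t\ge j]=(t-j+1)_+-(t-j)_+$. A bit $a\in\{0,1\}$ multiplies a real number $t$ with $|t|\le R$ by $at=(t+2Ra-R)_+-Ra$.

\subsection{A martingale that ends at the atoms}

Pad $\nu$ with atoms of weight zero so that it has $N=2^K$ atoms, where $K=\lceil\log_2n\rceil\le\beta$. Walker's alias method \cite{Walker} gives
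\[
\nu=\frac1N\sum_{i=1}^N\big((1-p_i)\delta_{y_i}+p_i\delta_{y_i'}\big).
\]
To see this, repeatedly remove the lightest atom and top it up to mass $1/N$ from the heaviest. Round each $p_i$ and all coordinates of $y_i,y_i'$ to multiples of $2^{-\beta}$ in $[0,1]$. The resulting measure $\nu'$ satisfies $\mW_1(\nu,\nu')\le2\sqrt d\,2^{-\beta}$.

Let $m=K+\beta$. For independent uniform signs $\sigma_1,\dots,\sigma_m$ we define a martingale
\[
M_k=M_{k-1}+\sigma_kD_k(\sigma_1,\dots,\sigma_{k-1})\in[0,1]^d .
\]
The first $K$ signs are the binary digits of an index $i$. For $k\le K$, let $M_k$ be the conditional mean of $(1-p_i)y_i+p_iy_i'$ given the first $k$ signs. From then on, $M_k=y_i+p(y_i'-y_i)$, where $p$ starts at $p_i$ and is updated by the bold-play rule
\[
p\leftarrow p+\sigma_k\min(p,1-p).
\]
The new value is one of $0,1,2p,2p-1$, so $p\in\{0,1\}$ after $\beta$ steps. Its mean is preserved, and hence $M_m$ has law $\nu'$.

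Every $D_k$ lies in $2^{-3\beta}\Z^d\cap[-\frac12,\frac12]^d$. Put $\lambda=2^{-3\beta-1}$ and $E_k=D_k+\lambda e_1$. Then
\begin{equation}\label{eq:E}
\lambda\le|\langle E_k,e_1\rangle|\le1,\qquad\|E_k\|_\infty\le\tfrac12+\lambda .
\end{equation}

\subsection{Computing the increments}

The following is a standard use of bit extraction \cite{BHLM}.

\begin{lemma}\label{lem:table}
For any integer $\ell\ge1$, any table $\{0,1\}^k\to\{0,1\}^B$ is computed exactly by a network of size $O(2^kB/\ell+\ell+B+k)$ and depth $O(\ell)$.
\end{lemma}

\begin{proof}
Convert the input to a row number. Group the rows into consecutive groups of $r=\max(1,\lfloor\ell/B\rfloor)$. Encode the $rB$ bits of a group as $\lceil rB/\ell\rceil$ integers of at most $\ell$ bits. Integer comparisons give the indicator of each group. Linear combinations of these indicators give the integers of the selected group and the position of the row within it. This costs $O(2^kB/\ell+k+1)$.

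Extract the bits of these integers in parallel, one leading bit at a time, by comparison and subtraction. This takes size $O(rB)=O(\ell+B)$ and depth $O(\ell)$. Finally, multiply by the indicators of the $r$ positions and sum.
\end{proof}

Fix a bound $R_0$ on $\|x\|_1$. We compute the numbers $\langle E_k,x\rangle$ in stages. Stage $k$ reads only $x$, the signs $\sigma_1,\dots,\sigma_{k-1}$ and earlier stages.

For $k\le K$, look up the $B=O(d\beta)$ binary digits of $D_k+(\frac12,\dots,\frac12)$. Then $\langle E_k,x\rangle$ is a linear combination of the coordinates of $x$ and their products with these digits.

One more lookup gives the digits of $y_i,y_i',p_i$, and from them $p$, $w=\langle y_i'-y_i,x\rangle$ and $a=pw$. In each later stage,
\[
\langle D_k,x\rangle=a+\mathbf 1[p\ge\tfrac12](w-2a).
\]
We then update $p$ as above and set $a\leftarrow a+\sigma_k\langle D_k,x\rangle$. Since $2^\beta p$ is an integer, such a stage has constant size.

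There is one table with $2^k$ rows for each $k=0,\dots,K$. Apply Lemma \ref{lem:table} to it with $\lceil\ell\,2^{(k-K)/2}\rceil$ in place of $\ell$. Summing geometric series, the stages have total size $O(nd\beta/\ell+\ell+d\beta^2)$, and their depths sum to $O(\ell+\beta)$.

\subsection{The potential}

Put $\eta=2^{-2\beta}/28$, $R_0=d/\eta+2$ and $\delta_k=\eta(\eta\lambda)^k$. Let
\[
\tau(z)=\operatorname{dist}(z,2\Z),\qquad\omega(z)=\tau(z+\tfrac12)-\tfrac12 .
\]
For $z\notin\Z$ we have $\tau'(z)=\pm1$ and $\omega(z)=\tau'(z)\operatorname{dist}(z,\Z)$.

On $[-2^J,2^J]$, the function $\tau$ is computed by $z\mapsto|z|$ followed by the folds $z\mapsto2^j-|z-2^j|$ for $j=J-1,\dots,0$. Take $J=O(\beta^2)$ with $2^J\ge R_0/\delta_m+1$. Finish with a positive part, so that the implemented $\tau$ is nonnegative everywhere.

Starting from $\chi_1=\frac12(R_0-\|x\|_1)_+$, define functions of $x$ for $k=1,\dots,m$ by
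\begin{align*}
z_k&=\langle E_k,x\rangle/\delta_k,&
\sigma_k&=\max\{-1,\min\{1,\omega(z_k)/\eta\}\},\\
u_k&=\min\{\delta_k\tau(z_k),\chi_k\},&
\chi_{k+1}&=\big(\min\{\chi_k-\delta_k,\ \delta_k(|\omega(z_k)|-\eta)\}\big)_+ .
\end{align*}
Here $\langle E_k,x\rangle$ denotes the output of stage $k$, whether or not its inputs are exact signs. Let
\[
u(x)=\langle M_0,x\rangle+\sum_{k=1}^mu_k(x).
\]
These definitions add $O(d+\beta^3)$ to the size and $O(\beta^3)$ to the depth, so $u$ satisfies the stated bounds.

The sets $\Omega_k=\{\chi_k>0\}$ are open and decreasing. On $\Omega_k$ we have $\|x\|_1<R_0$, and $\sigma_1,\dots,\sigma_{k-1}$ equal $\pm1$. These functions are continuous, hence locally constant there. So stage $k$ is exact on $\Omega_k$, and $\nabla z_k=E_k/\delta_k$. The following therefore hold almost everywhere.
\begin{itemize}
\item On $\Omega_{k+1}$ we have $\chi_k>\delta_k$, so $u_k=\delta_k\tau(z_k)$ and $\nabla u_k=\sigma_kE_k$.
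\item On $\Omega_k$, the gradient $\nabla u_k$ is one of $\pm E_1,\dots,\pm E_k,\nabla\chi_1$. Its entries are at most $\frac12+\lambda$ in absolute value.
\item Outside $\Omega_k$ we have $u_k=0$, so $\nabla u_k=0$.
\end{itemize}
Thus $\nabla u=M_0$ outside $\Omega_1$, and $\|\nabla u-M_{k-1}\|_\infty\le\frac12+k\lambda\le1$ on $\Omega_k\setminus\Omega_{k+1}$. On $\Omega_{m+1}$,
\begin{equation}\label{eq:good}
|\nabla u-M_m(\sigma)|\le m\lambda .
\end{equation}
In all cases $\nabla u\in[-1,2]^d$.

\subsection{The law of the gradient}

For $s\in\{\pm1\}^m$, define, using the exact periodic function $\omega$,
\[
G_s=\big\{x:\ s_k\,\omega\big(\langle E_k(s_1,\dots,s_{k-1}),x\rangle/\delta_k\big)\ge2\eta\ \text{ for all }k\le m\big\}.
\]
These sets are disjoint. Suppose $x\in G_s$ and $\|x\|_1\le d/\eta$. By induction $\chi_k\ge2\delta_k$ and $\sigma_k=s_k$, because $\chi_{k+1}\ge\eta\delta_k\ge2\delta_{k+1}$. So \eqref{eq:good} holds with $\sigma=s$.

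To bound $\gamma_d(G_s)$, fix $x_2,\dots,x_d$. The $k$th condition defines a periodic subset of the $x_1$-axis. By \eqref{eq:E}, its period $P_k$ lies in $[2\delta_k,2\eta\delta_{k-1}]$. It has one interval per period, of length $(\frac12-2\eta)P_k\ge\delta_k/2$.

An interval $I$ of length at least $\delta_{k-1}/2$ contains at least $|I|/P_k-2\ge(1-8\eta)|I|/P_k$ of these intervals in full. They cover a fraction at least $\frac12(1-12\eta)$ of $I$. By induction on $k$, the set $G_s$ covers a fraction at least $2^{-m}(1-12\eta)^m$ of every interval of length at least $\delta_0/2=\eta/2$.

The law of $x_1$ is a mixture of uniform laws on symmetric intervals. Those shorter than $\eta/2$ have total weight at most $\gamma_1([-\eta/4,\eta/4])\le\eta$. Hence $\gamma_d(G_s)\ge2^{-m}(1-13m\eta)$.

We can therefore couple $x\sim\gamma_d$ with a uniform $s$ so that $x\in G_s$ and $\|x\|_1\le d/\eta$ with probability at least $1-14m\eta$. On the complementary event, $|\nabla u-M_m(s)|\le2\sqrt d$. Using $m\le2^\beta$, we conclude that
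\[
\mW_1((\nabla u)_\#\gamma_d,\nu)\le m\lambda+28m\eta\sqrt d+2\sqrt d\,2^{-\beta}\le4\sqrt d\,2^{-\beta}\le\theta .
\]
This proves Theorem \ref{thm:net}.

\section{Proof of Proposition \ref{prop:count}}\label{app:count}

We may assume $M\ge3$ and $L\le S$. For $i\ne j$, choose $f_{ij}\in\mF$ whose means under $(g_i)_\#p_z$ and $(g_j)_\#p_z$ differ by more than $2\eps$. Its oscillation on $[-R,R]^d$ is at most $2R\sqrt d$. Draw
\[
m=\lceil8R^2d\,\eps^{-2}\log(4M^2)\rceil
\]
independent inputs $z_1,\dots,z_m$ from $p_z$. By Hoeffding's inequality and a union bound, with positive probability all these means are within $\eps/2$ of their empirical versions.

Almost surely, all $g_i(z_t)$ lie in $[-R,R]^d$. Also almost surely, the signs of all pre-activations of the $M$ networks are constant near each $z_t$, because these functions are piecewise affine. Fix inputs with all these properties.

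For $i\ne j$, some $t$ has $|g_i(z_t)-g_j(z_t)|>\eps^{1/\alpha}$. Place $G\le2R\sqrt d\,\eps^{-1/\alpha}+2$ thresholds in $[-R,R]$, with gaps at most $\eps^{1/\alpha}/\sqrt d$. Compare every coordinate of $g(z_t)$ with every threshold. The $M$ generators give different results in these $mdG$ comparisons, so it suffices to count the possible results.

There are at most $(S+d)^{CS}$ graphs; fix one. We use Warren's bound in the following form \cite[Corollary 2.1]{GJ}: $r$ polynomials of degree at most $D\geq1$ in $S$ variables take at most $(8eDr)^S$ sign vectors in $\{-,0,+\}^r$.

Let the level of a hidden node be the largest number of hidden nodes on a path that ends there. Once the activation signs below level $j$ are fixed at all inputs, the pre-activations at level $j$ are polynomials of degree at most $j$ in the parameters. Once all activation signs are fixed, the coordinates of $g(z_t)$ are polynomials of degree at most $L+1$. This is also true for a gradient generator, since the signs are constant near $z_t$. Applying Warren's bound level by level, the number of results is at most
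\[
\big(8e(L+1)\,m(S+dG)\big)^{S(L+1)} .
\]
Alternatively, list these polynomials for all of the at most $2^S$ activation patterns at each input. Their signs determine the actual patterns, level by level, and then the comparisons. This gives the bound
\[
\big(8e(S+1)\,m\,2^S(S+dG)\big)^S .
\]

With $h=\log M$, we obtain
\[
h\le CSL\log(hSdR/\eps)\qquad\text{and}\qquad h\le CS\big(S+\log(hdR/\eps)\big).
\]
The inequality $A\log h\le h/2+A\log(2A)$ removes $h$ from both right-hand sides and proves the proposition.

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rates}}\label{app:main}

We use the Gilbert--Varshamov bound: $\{0,1\}^n$ contains at least $e^{n/8}$ words at pairwise Hamming distance at least $n/4$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Corollary \ref{cor:atoms} gives a measure $\nu$ on $n\le CV_+$ points of $\operatorname{supp}\pi$ with $d_\mF(\nu,\pi)\le3\eps/4$.

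\emph{Part 1.} For an absolutely continuous source with finite second moment, the optimal transport map to $\nu$ is the gradient of $\max_j(\langle y_j,x\rangle+m_j)$, where the $y_j$ are the atoms of $\nu$ \cite[Theorem 4.2]{LL}. A binary tree of pairwise maxima computes this function. For the lower bound, take $\pi$ uniform on a largest $2\eps$-shattered set, and use the converse in Theorem \ref{thm:cara} with $\eta=1/2$.

\emph{Part 2.} Apply Theorem \ref{thm:net} to $\nu$ with $\theta=(\eps/4)^{1/\alpha}$, so that $\beta\le Cb$, and with $\ell=\min\{\lfloor cL\rfloor,\lceil\sqrt{nd\beta}\rceil\}$. The depth is at most $L$ when $c$ is small and $L\ge Cb^3$. The size is as claimed, and the additional error is at most $\theta^\alpha=\eps/4$.

\emph{Part 3.} The claim is trivial if $V_-=1$. Otherwise arrange a largest $16\eps$-shattered set into $n=\lfloor V_-/2\rfloor$ pairs. A binary word selects one point from each pair; attach to it the uniform measure on the selected points. Words at distance at least $n/4$ give weight vectors at $\ell_1$-distance at least $1/2$. By \eqref{eq:shatter}, their measures are at $d_\mF$-distance more than $4\eps$.

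Suppose that size $S$ suffices for a family of at least $e^{n/8}$ such measures. If $S>V_-$, there is nothing to prove. Otherwise $\log(2Sd/\eps)\le Cb$, and Proposition \ref{prop:count} gives both $V_-\le CSLb$ and $V_-\le C(S+b)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
\emph{Part 1.} Take $n$ disjoint pairs from an $\eps$-shattered set. Assign the two points of each pair at random to two different uniform measures. The expected squared MMD between these measures is at most $4/n$. Hence $n<4/\eps^2$, and $V(\eps)\le8/\eps^2+1$. The upper bound follows from Theorem \ref{thm:main}.

The unit ball of the Gaussian kernel consists of $1$-Lipschitz functions. Choose at least $e^{d/8}$ vertices of the cube at pairwise Hamming distance at least $d/4$. The kernel between two of them is at most $e^{-d/8}$. Let $n=\lfloor(8\eps)^{-2}\rfloor$. Since $d\ge C\log(1/\eps)$, we can form $n$ disjoint groups of $q\ge e^{d/16}$ of these vertices.

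A greedy choice gives at least $(q/4)^{n/2}$ selections of one vertex per group, any two of which differ in at least $n/2$ groups. The uniform measures on two such selections satisfy
\[
\mathrm{MMD}^2\ge\frac{n-4n^2e^{-d/8}}{n^2}\ge\frac1{2n}>16\eps^2 .
\]
Proposition \ref{prop:count} gives $S(S+b_0)\ge cd/\eps^2$. As $b_0\le C\sqrt d/\eps$, this forces $S\ge c\sqrt d/\eps$.

\emph{Part 2.} A constant multiple of the unit ball of $H^s$ satisfies Assumption \ref{ass}. The logarithm of its $\eps$-covering number in $C([0,1]^d)$ is $O(\eps^{-d/s})$ \cite{BS}. So Corollary \ref{cor:atoms} gives $V(\eps)=O(\eps^{-d/s})$.

Conversely, let $(x_j)$ be a grid of spacing $r$ in the cube. Let $\varphi$ be a smooth bump supported in the ball of radius $1/2$, with $\varphi(0)=1$. The functions $r^s\sum_j\pm\varphi((x-x_j)/r)$ are bounded in $H^s$, by disjointness of the supports and interpolation between integer orders. By \eqref{eq:margin}, $V(\eps)\ge c_{d,s}\eps^{-d/s}$. Apply Theorem \ref{thm:main}.

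\emph{Part 3.} By \cite[Proposition 3.3]{LL}, an empirical measure on $n=\lceil Cd/\eps^2\rceil$ samples has KSD at most $\eps/2$ with probability at least $3/4$. By sub-Gaussianity, with probability at least $3/4$ all samples lie in $[-R,R]^d$, where $R=C\sqrt{b_0}\geq1$. Fix a sample with both properties.

The test functions of KSD are $\nabla\log\pi\cdot f+\nabla\cdot f$, with $f$ in the unit ball of the vector-valued kernel space. For both kernels, the reproducing property bounds all partial derivatives of $f$ of order at most two by a constant. Hence the test functions are $Cd^2R$-Lipschitz on $[-3R,3R]^d$.

Map $[-R,R]^d$ affinely onto $[0,1]^d$, and apply Theorem \ref{thm:net} with $\theta=c\eps/(dR)^2$ and $\ell=\lceil\sqrt{nd\beta}\rceil$. The gradient of $2Ru(x)-R\sum_ix_i$ takes values in $[-3R,3R]^d$, and its law is within $2R\theta$ of the empirical measure in $\mW_1$. Its KSD is therefore at most $\eps$. Since $\beta\le Cb_0$, the size is as stated.
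\end{proof}

\end{document}
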